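# A Short Analysis of Importance Weighted Actor-Critic for Conservative Offline Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of the main theorem of Zhu, Rashidinejad and Jiao (2023), which says that the A-Crab algorithm competes at rate $1/\sqrt N$ with every policy whose importance weight is realizable. We write the critic's loss as a maximum of sample means indexed by a multiplier, and test it at the multiplier $w^\pi-1$. The proof has three features. (1) Its only fact about Markov decision processes is one telescoping sum, and its only probabilistic step is one use of Bernstein's inequality with a union bound. (2) It gives the full theorem, including misspecification and $\ell_2$ coverage, with explicit constants. (3) Rescaling the multiplier gives robust policy improvement as well.

## 1 Introduction

In offline reinforcement learning (RL), a policy must be learned from logged transitions, which usually cover only part of the environment. Pessimistic algorithms respond by competing with those policies that the data do cover (Rashidinejad et al., 2021; Xie et al., 2021). The actor-critic algorithm ATAC (Cheng et al., 2022) does so at rate $N^{-1/3}$, using a critic that is pessimistic relative to the behavior policy. Zhu et al. (2023) changed its regularizer to an importance-weighted average Bellman error. Their algorithm, A-Crab, attains the rate $N^{-1/2}$ under $\ell_2$ single-policy coverage and without Bellman completeness.

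The analysis of A-Crab is built on that of ATAC. It imports a decomposition of the suboptimality around the true value function of each iterate, and a second lemma that exchanges this value function for an approximation. It then controls the two parts of the critic's loss separately, in four further lemmas. This suggests a question:

> *Can the guarantee be read directly from the critic's objective, without splitting that objective or passing through the true value function?*

We show that it can. Table 1 compares the two proofs, and Appendix A credits the ideas we use.

**Table 1.** Ingredients of the two proofs.

| Proof | Imported RL lemmas | Other lemmas | Tail inequalities | Functions compared in round $k$ |
|---|---|---|---|---|
| Zhu et al. (2023) | Lemmas 12 and 13 of Cheng et al. (2022) | Four | Bernstein, Hoeffding | Critic, best approximation, $Q^{\pi_k}$ |
| This paper | None | Two | Bernstein | Critic, best approximation |

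### 1.1 Contributions

**1. One objective and one concentration step.** The critic's whole loss is a maximum of ordinary sample means (Section 3.2). One uniform deviation bound for these means replaces the four statistical lemmas.

**2. One identity for both sides of the comparison.** Lemma 1 bounds the population loss from below in terms of the comparator's return. It also bounds the minimum loss from above in terms of the current policy's return. The second use already accounts for misspecification, so neither imported lemma is needed.

**3. Robust policy improvement from the same argument.** The regularization coefficient $\beta=2$ is used only to make $w^\pi-1$ the midpoint of two available multipliers. For smaller $\beta$ we shrink this multiplier toward zero. The resulting bound (Theorem 2) interpolates between the two theorems of Zhu et al.

## 2 Background

**Notation.** For a policy $\sigma$ and a function $f$ of state-action pairs, let $f(s,\sigma)=\sum_a\sigma(a|s)f(s,a)$. The sample mean over a dataset $\mathcal D$ is $\mathbb E_{\mathcal D}$. All functions are measurable. The setting is that of Zhu et al. (2023).

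### 2.1 Markov decision process

The process has state space $\mathcal S$, finite action space $\mathcal A$, transition kernel $P$, reward distributions $R(s,a)$ on $[0,1]$, discount $\gamma\in[0,1)$ and initial distribution $\rho$. The occupancy of a policy $\nu$ is
$$d^\nu=(1-\gamma)\sum_{t\ge0}\gamma^t\,\mathrm{Law}_\nu(s_t,a_t).$$
We write $\mathbb E_\nu$ for expectation over a transition $(s,a)\sim d^\nu$, $r\sim R(s,a)$, $s'\sim P(\cdot|s,a)$, and put $\|h\|_{2,\nu}=(\mathbb E_\nu[h^2])^{1/2}$. The normalized return is $J(\nu)=\mathbb E_\nu[r]$. The Bellman operator is $(\mathcal T^\sigma f)(s,a)=\mathbb E[r+\gamma f(s',\sigma)\mid s,a]$.

### 2.2 Function approximation

The learner has three finite classes:

- a class $\Pi$ of policies;
- a class $\mathcal F$ of functions $\mathcal S\times\mathcal A\to[0,V_{\max}]$;
- a class $\mathcal W$ of functions $\mathcal S\times\mathcal A\to[0,B_w]$, containing the constant $1$.

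As usual $V_{\max}\ge1$, the standard value being $1/(1-\gamma)$. The original proof also uses this when it bounds temporal differences by $O(V_{\max})$.

**Assumption 1** (Approximate realizability). *For each $\sigma\in\Pi$ there is $g\in\mathcal F$ such that $\|g-\mathcal T^\sigma g\|_{2,\nu}^2\le\epsilon_{\mathcal F}$ for all $\nu\in\Pi$.*

### 2.3 Offline data and coverage

The dataset $\mathcal D$ consists of $N$ independent transitions $(s,a,r,s')$ with $(s,a)\sim d^\mu$, where $\mu\in\Pi$ is the behavior policy. The importance weight $w^\pi$ is the density of $d^\pi$ with respect to $d^\mu$. When it exists, $\mathbb E_\mu[w^\pi h]=\mathbb E_\pi[h]$ for every bounded function $h$ of a transition.

**Assumption 2** (Bounded weights). *Every $w\in\mathcal W$ satisfies $\|w\|_{2,\mu}\le C^\star_{\ell_2}$.*

**Assumption 3** (Covered comparator). *The comparator $\pi\in\Pi$ satisfies $w^\pi\in\mathcal W$.*

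Since $1\in\mathcal W$, both $B_w$ and $C^\star_{\ell_2}$ are at least $1$.

## 3 Actor-Critic with a Single Critic Objective

### 3.1 The A-Crab algorithm

Fix $\beta\ge0$. In round $k=1,\dots,K$, the actor holds a policy $\pi_k\in\Pi$ and the critic chooses
$$
f_k\in\arg\min_{f\in\mathcal F}\Big\{\mathbb E_{\mathcal D}[f(s,\pi_k)-f(s,a)]+\beta\max_{w\in\mathcal W}\big|\mathbb E_{\mathcal D}[w(s,a)(f(s,a)-r-\gamma f(s',\pi_k))]\big|\Big\}.
\tag{1}
$$
A policy optimization oracle then produces $\pi_{k+1}$. The iterates lie in $\Pi$, as in the original analysis, and may depend on the data in any way.

The output $\bar\pi$ picks one iterate uniformly at random and follows it, so $J(\bar\pi)=\frac1K\sum_kJ(\pi_k)$. The oracle enters the bounds only through its average regret
$$
\epsilon^\pi_{\rm opt}=\frac1K\sum_{k=1}^K\mathbb E_\pi[f_k(s,\pi)-f_k(s,\pi_k)],
$$
which is at most $o(1)$ as $K\to\infty$ for a no-regret oracle.

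### 3.2 From two losses to one

For a policy $\sigma$, a function $f$ and a multiplier $u:\mathcal S\times\mathcal A\to\mathbb R$, define three functions of a transition:
$$
A^\sigma_f=f(s,a)-f(s,\sigma),\qquad
\xi^\sigma_f=r+\gamma f(s',\sigma)-f(s,a),\qquad
Z^\sigma_{f,u}=u(s,a)\,\xi^\sigma_f-A^\sigma_f .
$$
The first two are the advantage and the temporal difference of $f$. The third is affine in $u$. Let
$$\mathcal U=\{\pm\beta w:w\in\mathcal W\}.$$
Because $|x|=\max(x,-x)$, the rule (1) is exactly
$$
f_k\in\arg\min_{f\in\mathcal F}\ \max_{u\in\mathcal U}\ \mathbb E_{\mathcal D}\big[Z^{\pi_k}_{f,u}\big].
\tag{2}
$$

## 4 Theoretical Analysis

For $\delta\in(0,1)$, set
$$
\iota=\log\frac{4|\mathcal F||\Pi||\mathcal W|}{\delta},\qquad
\epsilon_{\rm stat}=V_{\max}C^\star_{\ell_2}\sqrt{\frac{2\iota}{N}}+\frac{V_{\max}B_w\,\iota}{N}.
$$

### 4.1 Performance guarantee

Section 5 outlines the proof of the following theorem, and Appendix B gives it in full.

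**Theorem 1** (Main theorem). *Let Assumptions 1 and 2 hold and take $\beta=2$. With probability at least $1-\delta$, every $\pi$ satisfying Assumption 3 obeys*
$$
J(\pi)-J(\bar\pi)\le10\,\epsilon_{\rm stat}+4C^\star_{\ell_2}\sqrt{\epsilon_{\mathcal F}}+\epsilon^\pi_{\rm opt}.
$$

**Relation to the original statement.** This is Theorem 1 of Zhu et al. (2023) with explicit constants. The factor $4$ inside the logarithm affects only those constants, since $\iota\le3\log(|\mathcal F||\Pi||\mathcal W|/\delta)$ when $|\Pi|\ge2$. When $|\Pi|=1$, the suboptimality and the regret are both zero.

### 4.2 Robust policy improvement

The argument applies to every $\beta$. The next result is proved in Appendix C.

**Theorem 2** (Policy improvement for every $\beta$). *Let Assumptions 1 and 2 hold and fix $\beta\ge0$. With probability at least $1-\delta$, for every $\pi$ satisfying Assumption 3 and every $0\le\lambda\le\min(1,\beta/2)$,*
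$$
(1-\lambda)J(\mu)+\lambda J(\pi)-J(\bar\pi)
\le(4\beta+2)\epsilon_{\rm stat}+(\beta C^\star_{\ell_2}+2)\sqrt{\epsilon_{\mathcal F}}
+(1-\lambda)\epsilon^\mu_{\rm opt}+\lambda\epsilon^\pi_{\rm opt}.
$$

The case $\lambda=0$ is the robust policy improvement theorem of Zhu et al. For $0<\beta<2$, the bound says that A-Crab gains at least a fraction $\beta/2$ of $J(\pi)-J(\mu)$, up to the error terms.

## 5 Proof Sketch

The key observation is that $\xi^\sigma_f+A^\sigma_f$ is the reward shaped by the potential $f(\cdot,\sigma)$. Such shaping preserves differences of returns (Ng et al., 1999).

**Lemma 1** (Telescoping). *For all policies $\nu,\sigma$ and every bounded $f$,*
$$
J(\nu)-J(\mu)=\mathbb E_\nu[\xi^\sigma_f+A^\sigma_f]-\mathbb E_\mu[\xi^\sigma_f+A^\sigma_f].
$$

*Proof sketch of Theorem 1.* Put $\sigma=\pi_k$ and let $g$ be the function given by Assumption 1. Then
$$
J(\pi)-J(\mu)-\mathbb E_\pi[A^\sigma_{f_k}]
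=\mathbb E_\mu[Z^\sigma_{f_k,\,w^\pi-1}]
\le\max_{u\in\mathcal U}\mathbb E_\mu[Z^\sigma_{f_k,u}]
\le\max_{u\in\mathcal U}\mathbb E_\mu[Z^\sigma_{g,u}]+10\epsilon_{\rm stat}.
$$
The equality is Lemma 1 with $\nu=\pi$. The first inequality holds because $w^\pi-1$ is the midpoint of $2w^\pi$ and $-2$. The second follows from (2) and concentration. Lemma 1 with $\nu=\sigma$ bounds the last maximum by $J(\sigma)-J(\mu)+4C^\star_{\ell_2}\sqrt{\epsilon_{\mathcal F}}$. Now cancel $J(\mu)$ and average over $k$.

## 6 Discussion

Like the original proof, ours uses uniform concentration and the optimality of the critic. The saving comes from keeping the critic's objective whole and evaluating it with one identity. Sampling enters only through Lemma 2 below, so any other uniform deviation bound for the variables $Z^\sigma_{f,u}$ can be substituted, for example one for infinite classes. The bound retains the original dependence on $\log|\Pi|$, where $\Pi$ must contain all possible iterates.

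## Appendix A. Related Work

### A.1 Conservative offline reinforcement learning

The algorithm and its two guarantees are due to Zhu et al. (2023). Relative pessimism and its combination with a no-regret actor come from Cheng et al. (2022). Weighted average Bellman errors were used earlier by Uehara et al. (2020) and Xie and Jiang (2020), and as a penalty in a pessimistic objective by Chen and Jiang (2022, Appendix D). Hong et al. (2024) and Wei et al. (2024) carry the A-Crab critic over to constrained problems. We are not aware of an earlier simplification of the proof of Zhu et al.

### A.2 Telescoping identities and Lagrangians

Lemma 1 is classical: it is the invariance behind potential-based shaping (Ng et al., 1999). The same sum underlies the performance difference lemma (Kakade and Langford, 2002) and its versions for inexact critics, used for instance by Li et al. (2026). The decomposition of Cheng et al. can be recovered by subtracting two instances of Lemma 1, one of them with $f=Q^\sigma$.

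Treating importance weights as Lagrange multipliers is standard in off-policy evaluation, where the Lagrangian is exact if either the weight or the value function is correct (Tang et al., 2020; Nachum and Dai, 2020). The argument closest to ours is that of Jiang and Huang (2020). They use this property, together with affinity in the weight, to bound returns. With exact expectations, they show that maximizing their lower bound competes with every policy whose weight is realizable.

We adapt that reasoning to the relative objective (1). Here the relevant multiplier is $w^\pi-1$, where $\pi$ is the comparator rather than the policy being evaluated. The discrepancy this creates is exactly the actor's regret.

## Appendix B. Complete Proof of the Main Theorem

### B.1 The key lemma

*Proof of Lemma 1.* Let $v=f(\cdot,\sigma)$, so that $\xi^\sigma_f+A^\sigma_f=r+\gamma v(s')-v(s)$. Along a trajectory of $\nu$,
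$$
\mathbb E_\nu[\xi^\sigma_f+A^\sigma_f]
=J(\nu)+(1-\gamma)\sum_{t\ge0}\mathbb E\big[\gamma^{t+1}v(s_{t+1})-\gamma^tv(s_t)\big]
=J(\nu)-(1-\gamma)\mathbb E_{s\sim\rho}[v(s)].
$$
Subtract the same equation for $\mu$. ∎

### B.2 Concentration

We use Bernstein's inequality in the following form (a consequence of Boucheron et al., 2013, Theorem 2.10). Suppose $|X|\le b$ and $\mathbb E X^2\le m^2$, and let $t>0$. With probability at least $1-2e^{-t}$, the mean of $N$ independent copies of $X$ is within $m\sqrt{2t/N}+bt/N$ of $\mathbb EX$.

**Lemma 2** (Uniform deviation). *Under Assumption 2, with probability at least $1-\delta$, all $(\sigma,f,u)\in\Pi\times\mathcal F\times\mathcal U$ satisfy*
$$\big|\mathbb E_{\mathcal D}[Z^\sigma_{f,u}]-\mathbb E_\mu[Z^\sigma_{f,u}]\big|\le(2\beta+1)\epsilon_{\rm stat}.$$

*Proof.* We have $|\xi^\sigma_f|\le2V_{\max}$ and $|A^\sigma_f|\le V_{\max}$. Hence $|Z^\sigma_{f,u}|\le V_{\max}(2\beta w+1)$ for $u=\pm\beta w$. Apply Bernstein's inequality with $b=(2\beta+1)V_{\max}B_w$, $m=(2\beta+1)V_{\max}C^\star_{\ell_2}$ and $t=\iota$. Then take a union bound over the at most $2|\mathcal F||\Pi||\mathcal W|$ triples. ∎

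### B.3 Proof of Theorem 1

We keep $\beta$ general until the last step. Work on the event of Lemma 2. Fix $k$, put $\sigma=\pi_k$, and drop the superscript $\sigma$. Let $g$ be the function that Assumption 1 provides for $\sigma$, and define
$$G(f)=\max_{u\in\mathcal U}\mathbb E_\mu[Z_{f,u}].$$
By (2) and Lemma 2, $f_k$ minimizes a function that is within $(2\beta+1)\epsilon_{\rm stat}$ of $G$ on all of $\mathcal F$. Therefore
$$
G(f_k)\le G(g)+(4\beta+2)\epsilon_{\rm stat}.
\tag{3}
$$

**Upper bound.** Apply Lemma 1 with $\nu=\sigma$. Since $\mathbb E_\sigma[A_g]=0$,
$$
\mathbb E_\mu[Z_{g,u}]=\mathbb E_\mu[(u+1)\xi_g]-\mathbb E_\mu[\xi_g+A_g]
=J(\sigma)-J(\mu)+\mathbb E_\mu[(u+1)\xi_g]-\mathbb E_\sigma[\xi_g].
$$
The conditional mean of $\xi_g$ given $(s,a)$ is $\mathcal T^\sigma g-g$, whose $L^2$ norm is at most $\sqrt{\epsilon_{\mathcal F}}$ under both $d^\mu$ and $d^\sigma$. Also $\|u+1\|_{2,\mu}\le\beta C^\star_{\ell_2}+1$ for $u\in\mathcal U$. By Cauchy–Schwarz,
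$$
G(g)\le J(\sigma)-J(\mu)+(\beta C^\star_{\ell_2}+2)\sqrt{\epsilon_{\mathcal F}}.
\tag{4}
$$

**Lower bound.** Apply Lemma 1 with $\nu=\pi$:
$$
\mathbb E_\mu[Z_{f_k,\,w^\pi-1}]=\mathbb E_\pi[\xi_{f_k}]-\mathbb E_\mu[\xi_{f_k}+A_{f_k}]
=J(\pi)-J(\mu)-\mathbb E_\pi[A_{f_k}].
\tag{5}
$$
Now take $\beta=2$. The multiplier $w^\pi-1$ is the midpoint of $2w^\pi\in\mathcal U$ and $-2\in\mathcal U$. Since $Z_{f_k,u}$ is affine in $u$, the quantity (5) is at most $G(f_k)$.

Combining this with (3) and (4), and using $C^\star_{\ell_2}\ge1$, gives
$$
J(\pi)-J(\pi_k)\le10\,\epsilon_{\rm stat}+4C^\star_{\ell_2}\sqrt{\epsilon_{\mathcal F}}+\mathbb E_\pi[A_{f_k}].
$$
The last term equals $\mathbb E_\pi[f_k(s,\pi)-f_k(s,\pi_k)]$, so averaging over $k$ proves the theorem. ∎

## Appendix C. Proof of Robust Policy Improvement

*Proof of Theorem 2.* Keep the notation of Appendix B.3, where (3)–(5) were proved for every $\beta$. The convex hull of $\mathcal U$ contains $0$, the midpoint of $\pm\beta$. It also contains $\frac\beta2(w^\pi-1)$, the midpoint of $\beta w^\pi$ and $-\beta$. Hence it contains
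$$\lambda(w^\pi-1)=(1-\lambda)(w^\mu-1)+\lambda(w^\pi-1),$$
where $w^\mu=1$. Affinity in $u$ and (5), applied to the comparators $\mu$ and $\pi$, give
$$
(1-\lambda)\big(J(\mu)-\mathbb E_\mu[A_{f_k}]\big)+\lambda\big(J(\pi)-\mathbb E_\pi[A_{f_k}]\big)-J(\mu)\le G(f_k).
$$
Bound $G(f_k)$ by (3) and (4), and average over $k$. ∎
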